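# Near-Linear MIR Algorithms for Agents with Unknown Risk Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system is *mechanism-informed individually rational* (MIR) if, given everything it knows, each lottery it offers is at least as good as the agent's default. For stochastically ordered priors, Bahar et al. [2] give an asymptotically optimal MIR algorithm that runs in near-linear time. It requires all agents to evaluate lotteries with one known utility function. We ask what remains possible when every lottery must be acceptable under each of $d$ utility functions. Mixing two arms at a time, which is optimal for $d=1$, can now forfeit almost all the welfare. Nevertheless, under stochastic order, serving all $d$ types costs at most a factor of $e$ compared with serving their most demanding convex combination, whatever $d$ is. Our main result is a $(1-\varepsilon)$-approximation of the optimal asymptotic welfare that satisfies every constraint exactly and runs in time near-linear in the number of arms. Exact optimization is strongly NP-hard. Without stochastic order, the factor $e$ becomes $\Theta(d)$, and approximation within $d^{1-\varepsilon}$ is NP-hard. Our technique treats exploration as a parking process, in which a request for an explored arm is passed on to a better one.

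## 1 Introduction

Recommender systems learn about their options by having users try them. The literature on incentivized exploration [11, 12] models this as a multi-armed bandit problem whose rounds are self-interested agents. Its mechanisms explore by knowing more than the agents do, so an agent may be sent to an option that the mechanism believes is poor.

Bahar et al. [1] limit this use of information with the MIR requirement. Each agent receives a lottery over arms, called a *portfolio*, whose expected reward under the mechanism's information is at least that of a default arm. Promising arms then become a scarce resource. They pay for the exploration of unpromising arms, and they are lost once they are pulled and disappoint. Spending them well is a planning problem with exponentially many states.

In a recent paper, Bahar et al. [2] solve this problem in $O(K\log K)$ time for $K$ stochastically ordered arms. Their solution rests on two facts. Portfolios of two arms suffice, and by their Equivalence Lemma, the probability of exploring everything does not depend on which pairs are mixed. They also remark that a utility function can be inserted into the constraint to express an attitude toward risk.

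A platform, however, rarely knows that function. A lottery that suits an agent who fears rare disasters may be unacceptable to one who dislikes frequent small losses, and vice versa. A guarantee to every agent must therefore hold for several utility functions at once. *How much welfare does this cost, and can exploration still be planned efficiently?*

### 1.1 Our Contribution

We keep the model of [2], with independent priors and static rewards, and require every portfolio to be MIR for each of $d$ agent types. We compare the optimal welfare with the welfare attainable under the most restrictive single convex combination of the types, and call the ratio the *price of disagreement*. Both parts of our question turn on stochastic order.

**Theorem 1 (Informal version of Theorems 3–6).** *If the arms are stochastically ordered, then for any number of types the price of disagreement is at most $e$. Moreover, a $(1-\varepsilon)$-optimal mechanism can be computed in time near-linear in $K$, although computing the exact optimum is strongly NP-hard. For unordered arms, the worst-case price is $\Theta(d)$, a $(d+2)$-approximation is computable in polynomial time, and a $d^{1-\varepsilon}$-approximation is NP-hard.*

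We also determine how far the Equivalence Lemma extends (Theorem 2). The probability of exploring all arms is at most the relative volume of the polytope of feasible portfolios. Under stochastic order this bound is attained for one or two types, and it can fail to be attained for three.

### 1.2 Related Work

Several works on incentivized exploration allow agents to differ. Immorlica et al. [8] study heterogeneous preferences, and Chakarov et al. [5] and Ramalingam et al. [15] drop the common prior. These works constrain incentives given the *agent's* information. Per-round constraints on a randomized action also appear in safe bandits [13], where a known safe arm supplies slack indefinitely. In our setting the slack can run out.

We use several classical tools. Representing duels by exponential lifetimes goes back to the gladiator game of Kaminsky et al. [9]; see also [16]. The parking rule is due to Konheim and Weiss [10], and Pitman and Stanley [14] relate it to polytope volumes. Bounding an adaptive policy by a linear program is standard in stochastic packing [3, 6]. So is compressing it into a decision tree of constant size [4, 7]. Our compression has to preserve an unbounded number of constraints exactly and in every round, and parking is what makes this possible.

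The works closest to ours are [1, 2], from which we take the model, the auxiliary decision process and the Bernoulli trials. For $d\ge2$, the only earlier method we know to apply is the dynamic program of [1], with a linear program in each of $2^K$ states.

## 2 Problem Statement

There is a set $A=[K]$ of arms with independent, integrable rewards $X_1,\dots,X_K$. Each reward is drawn once and is revealed when its arm is first pulled. A default arm always pays $0$. In each of $T$ rounds, the mechanism selects a portfolio $p$ over $A$ and the default arm. Nature draws an arm from $p$, and the arriving agent pulls it.

A *type* is a nondecreasing function $f$ with $f(0)=0$ and $f(x)>0$ for $x>0$, such that every $f(X_a)$ is integrable. The mechanism knows a list of types $f_1,\dots,f_d$, but it neither observes nor elicits the type of an agent. Let $u(a)\in\mathbb R^d$ have coordinates $u_k(a)=\mathbb E f_k(X_a)$.

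**Definition 1 (Unanimous MIR).** A portfolio $p$ is *unanimously MIR* (UMIR) with respect to the mechanism's information $\mathcal I$ if
$$\sum_{a\in A}p(a)\,\mathbb E[f_k(X_a)\mid\mathcal I]\ge0\qquad\text{for every }k\in[d].$$
A mechanism is UMIR if it only selects such portfolios.

The model of [2] is the case $d=1$ with $f_1(x)=x$.

**Social Welfare.** The welfare of a mechanism is its expected average reward. We write $\mathsf{OPT}_\infty$ for the limit, as $T\to\infty$, of the highest welfare of a UMIR mechanism. A *blend* is a convex combination $f$ of $f_1,\dots,f_d$, and $\mathsf{OPT}^f_\infty$ is the optimum when $f$ is the only type. The *price of disagreement* is $\inf_f\mathsf{OPT}^f_\infty/\mathsf{OPT}_\infty$, which is at least $1$.

### 2.1 Example

**Example 1.** Arm $a$ pays $1$ with probability $1/K$ and $-a$ otherwise. Type $k\in[K-1]$ has utility $(K-1)(1-k/K)$ for any gain, $0$ for a loss of at most $k$, and $-1$ for a larger loss. A portfolio of unexplored arms is then UMIR exactly when $p([k])\ge k/K$ for all $k$. In particular, once arm $1$ has been pulled and no gain has been found, exploration is over.

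Suppose that we mix at most two unexplored arms at a time, as in [2]. Mixing arm $1$ with arm $j$ requires $p(1)\ge(j-1)/K$. Arm $1$ is drawn at most once, so the probabilities assigned to it have expected sum at most $1$. If $n$ other arms are explored before it, that sum is at least $n^2/(2K)$. Hence $\mathbb E n\le\sqrt{2K}$, and the welfare is at most $(1+\sqrt{2K})/K$, which tends to zero.

In contrast, Theorem 3 below yields welfare above $0.23$ for every $K$.

### 2.2 Stochastic Order

**Assumption 1.** $\Pr(X_1>x)\ge\Pr(X_2>x)\ge\dots\ge\Pr(X_K>x)$ for every $x$.

We call arms with smaller indices *better*. The assumption implies $u(1)\ge\dots\ge u(K)$ coordinatewise. It covers the main examples of [2], such as Bernoulli rewards and Gaussians with a common variance. It is stronger than the assumption made there, which orders only the arms with negative means. With several types, there is no agreed set of such arms.

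## 3 An Auxiliary Goal Markov Decision Process

Subsection 3.1 reduces our problem to a Goal Markov Decision Process (GMDP). Subsection 3.2 places it in continuous time and revisits the Equivalence Lemma. Subsection 3.3 introduces parking. Proofs omitted here appear in Appendix A.

### 3.1 Constructing the GMDP

Define the cone
$$\mathcal C=\Big\{x\in\mathbb R_+^K:\ \sum_a x_a u(a)\ge0\Big\}.$$
A state is the set $S$ of *explored* arms, initially empty. A policy either stops or selects a probability vector $p\in\mathcal C$ supported outside $S$. In the latter case, an arm drawn from $p$ joins $S$. With $M=\max(0,X_1,\dots,X_K)$, stopping earns
$$R(S)=\mathbb E\big[M\cdot\mathbf 1\{X_a>0\text{ for some }a\in S\}\big].$$
Let $W(\pi)$ be the expected reward of a policy $\pi$, and let $W^\star$ be its maximum. By backward induction, a deterministic policy $\pi^\star$ attains $W^\star$.

As in [1, 2], one positive reward suffices to explore every arm by repeated Bernoulli trials. This gives the following reduction.

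**Observation 1.** *Every policy $\pi$ yields a UMIR mechanism whose welfare tends to $W(\pi)$. Moreover, $\mathsf{OPT}_\infty=W^\star$.*

Except in explicit constructions, we normalize $\mathbb EM=1$. Write $w_a=R(\{a\})$, $q_a=\Pr(X_a\le0)$ and $q(S)=\prod_{a\in S}q_a$. For every other quantity indexed by arms, $x(S)$ means $\sum_{a\in S}x_a$.

**Lemma 1.**

*(a) $R$ is monotone and subadditive, and $R(S)\le\min\{1,w(S)\}$.*

*(b) $R(S)\ge1-q(S)$ and $R(S)\ge1-\prod_{a\in S}(1-w_a)$.*

*(c) Under Assumption 1, if $\sigma:S\to A$ is injective and $\sigma(a)\le a$ for all $a$, then $R(\sigma(S))\ge R(S)$. In particular, $w_1\ge\dots\ge w_K$.*

### 3.2 Exponential Clocks and the Equivalence Lemma

Give each arm an independent *clock* $E_a\sim\mathrm{Exp}(1)$ and an *exposure* $y_a$, initially $0$. While a policy holds the portfolio $p$, each $y_a$ grows at rate $p(a)$. Arm $a$ is drawn when $y_a$ reaches $E_a$. By memorylessness, this process has the same law as the GMDP. It has two useful properties.

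- **(C1)** Every increment of $y$ lies in $\mathcal C$, and $y_a\le E_a$.
- **(C2)** The processes $\mathbf 1\{a\in S\}-y_a$ are compensated counting processes with no common jumps. At termination they therefore have mean zero, are uncorrelated, and have variances $\Pr(a\in S)$.

In particular, the vector $(\Pr(a\in S))_a=\mathbb Ey$ lies in $\mathcal C$.

Let $Q^\star$ be the highest probability with which a policy reaches $S=A$. Let $V$ be the fraction of the probability simplex on $A$ that lies in $\mathcal C$.

**Theorem 2.** *Always $Q^\star\le V$. Under Assumption 1, equality holds if $d\le2$, and it can fail if $d=3$.*

For $d=1$, the proof shows that all the two-arm policies considered in [2] reach $A$ on the same event, namely $\sum_aE_au(a)\ge0$. This recovers their Equivalence Lemma.

### 3.3 The Parking Policy

Under Assumption 1, moving mass to better arms keeps a vector in $\mathcal C$. To *park* a nonzero $x\in\mathcal C$, draw a *request* $a$ with probability proportional to $x_a$, and serve it with the worst unexplored arm in $[a]$.

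Parking $x$ is *possible* if some unexplored arm is at least as good as the best arm in the support of $x$. The law of the serving arm is then a feasible action. Formally, the policy submits that law to Nature, and afterwards samples the request conditionally on the arm drawn.

**Lemma 2.** *If a request larger than $\ell$ finds no unexplored arm between $\ell+1$ and itself, then for some $r>\ell$, more than $r-\ell$ of the requests so far lie in $(\ell,r]$.*

*Proof.* When the request arrives, let $r$ be maximal such that all of $(\ell,r]$ is explored. Arm $r+1$ is unexplored or does not exist, so no request above $r$ was served in $(\ell,r]$. These $r-\ell$ arms thus served requests from $(\ell,r]$, and the current request lies there too. ∎

Consider the linear program
$$\mathsf{LP}=\max\big\{\langle w,x\rangle:\ x\in\mathcal C,\quad x([r])\le r\ \text{ for all }r,\quad\langle w,x\rangle\le1\big\}.\tag{1}$$

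> **Policy 1 (PARK).**
> **Input:** a nonzero feasible solution $x$ of (1).
> While arm $1$ is unexplored, park $x$.

**Theorem 3.** *Under Assumption 1, $W(\mathsf{PARK})\ge\langle w,x\rangle/e$ and $W^\star\le\mathsf{LP}$. Consequently, the price of disagreement is at most $e$.*

*Proof.* The exploration probabilities $x_a=\Pr(a\in S)$ of $\pi^\star$ lie in $\mathcal C\cap[0,1]^K$, and $W^\star\le\min\{1,\langle w,x\rangle\}$ by Lemma 1(a). Scaling $x$ down if necessary gives $W^\star\le\mathsf{LP}$.

Now let $x$ be any feasible solution, and put $\omega=\langle w,x\rangle\le1$. Let requests for each arm $a$ arrive as a Poisson process of rate $x_a$, and label each one *lucky* independently with probability $w_a$. A serving arm has at least the weight of its request. By Lemma 1(b), $W(\mathsf{PARK})$ is therefore at least the probability that the first lucky request is served.

The time $t$ of that request has density $\omega e^{-\omega t}$ and is independent of the unlucky requests. By Lemma 2 with $\ell=1$, arm $1$ is still unexplored at time $t$ if, for every $r$, fewer than $r$ unlucky requests have arrived in $[r]$. Since $x([r])\le r$, these counts are jointly dominated by the partial sums $\Sigma_r$ of independent $\mathrm{Poisson}(t)$ variables.

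Takács's ballot theorem [17] states that partial sums of i.i.d. nonnegative integer variables satisfy
$$\Pr(\Sigma_r<r\text{ for all }r\le K)=\mathbb E\,(1-\Sigma_K/K)^+.$$
Here the right side is at least $1-t$. Hence
$$W(\mathsf{PARK})\ge\omega\int_0^1e^{-t}(1-t)\,dt=\omega/e.$$

Finally, take optimal dual multipliers for the $d$ type constraints in (1). Replacing these constraints by the corresponding weighted sum leaves the value unchanged. If all multipliers vanish, any weighted sum will do. Thus some blend $f$ has $\mathsf{OPT}^f_\infty\le\mathsf{LP}\le e\,\mathsf{OPT}_\infty$. ∎

In Example 1, a constant vector $x$ attains $\mathsf{LP}=1$. In the original units, PARK therefore earns at least $\mathbb EM/e\ge(1-1/e)/e>0.23$.

## 4 From Parking to a Near-Optimal Algorithm

PARK draws all its requests from one distribution, whereas an optimal policy may react to every draw. Our main result shows that it is enough to react to a constant number of arms.

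**Theorem 4.** *Under Assumption 1, for every $\varepsilon>0$ one can compute a UMIR mechanism with asymptotic welfare at least $(1-\varepsilon)\mathsf{OPT}_\infty$. If every prior has at most $H$ atoms, the computation takes*

- *$c_\varepsilon\,\tilde O((K+d)H)$ arithmetic operations, and*
- *$c_\varepsilon$ linear programs, each with at most $c_\varepsilon\log(2K)$ variables and $c_\varepsilon(d+\log K)$ constraints,*

*where $c_\varepsilon$ depends only on $\varepsilon$.*

We count an evaluation of $\exp$, $\ln$ or $f_k$ as one operation. Our constant $c_\varepsilon$ is doubly exponential in a power of $1/\varepsilon$, so PARK remains the practical choice.

**Proof Overview of Theorem 4.** The full proof is in Appendix B. Call the best $L$ arms the *head*, for a constant $L$, and call the others the *tail*. If arm $L$ is valuable on its own, the head alone is nearly optimal and dynamic programming suffices.

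Otherwise, we approximate $R$ by a Lipschitz function of constantly many additive statistics. We then condition $\pi^\star$ on the tail clocks and on the head clocks modulo a small $\delta$. What remains is a binary tree of constant size with a vector of $\mathcal C$ at each node. A near-best such tree can be found by linear programming.

The tree is not yet a policy, because following it requests some arms more than once. We therefore discard a small random fraction of its requests and park the rest. With high probability, the discarded requests leave enough room that repeated requests never reach the best half of the head. They also leave an arm in that half unexplored, which keeps parking possible. ∎

## 5 Hardness and the Role of Stochastic Order

Unlike the single-type problem, ours has no efficient exact solution unless P = NP, even under stochastic order. Both theorems of this section are proved in Appendix C.

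**Theorem 5.** *Computing $\mathsf{OPT}_\infty$ is strongly NP-hard, even under Assumption 1 with two-point priors. Unless P = NP, it has no fully polynomial approximation scheme.*

Without the order, no arm need be a unanimous substitute for another, and both guarantees deteriorate with $d$.

**Theorem 6.** *For arbitrary finitely supported priors:*

*(a) A UMIR mechanism with asymptotic welfare at least $\mathsf{OPT}_\infty/(d+2)$ is computable in polynomial time, and the price of disagreement is at most $d+2$.*

*(b) For every $\varepsilon>0$, approximating $\mathsf{OPT}_\infty$ within $d^{1-\varepsilon}$ is NP-hard, even with $K=2d$ two-point priors.*

*(c) The price of disagreement can be at least $d/30$.*

In both reductions, the value of a policy can be estimated to the required accuracy by simulation. The same barriers therefore apply to efficient policies, unless NP ⊆ BPP.

## 6 Conclusion and Discussion

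We asked whether MIR can be guaranteed to agents whose attitudes toward risk are unknown. With a single type, stochastic order identifies the next arm to explore. With many types, it provides substitutions that all agents accept. These substitutions make the price of disagreement a constant and allow near-optimal planning in near-linear time.

We have treated non-strategic agents and asymptotic welfare only. Incentive compatibility and finite horizons are natural next steps.

### 6.1 Open Problem: Two Types

The reduction behind Theorem 5 uses many types. For $d=2$, Theorem 2 gives a simple rule that maximizes the probability of full exploration. We do not know whether welfare can also be maximized exactly in polynomial time in this case.

## A Proofs of Statements from Section 3

**Proof of Observation 1.** Follow $\pi$ until it stops. If no positive reward was revealed, use the default arm forever. Otherwise, some explored arm has strictly positive utility for every type. Mixing it with a small enough probability of any unexplored arm is UMIR. Repeating such trials reveals all arms in almost surely finite time, after which we use the best one. By dominated convergence, the welfare tends to $W(\pi)$.

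For the upper bound, we may assume that all $q_a>0$, since otherwise $W^\star=\mathbb EM$. Generate $X_a$ from its positive part $X_a^+$ and an independent variable $X_a'\sim(X_a\mid X_a\le0)$, setting $X_a=X'_a$ when $X_a^+=0$.

Run a UMIR mechanism for $T$ rounds on the rewards $X'$. Explored arms have nonpositive utility for all types. Hence each portfolio, conditioned on drawing an unexplored arm, lies in $\mathcal C$. The explored set $S$ is therefore the outcome of a randomized GMDP policy, and it is independent of $(X_a^+)_a$.

The true run coincides with this one until it meets a positive reward. Each of its rewards is thus at most $M\cdot\mathbf 1\{X_a>0\text{ for some }a\in S\}$, whose expectation is at most $W^\star$. ∎

**Proof of Lemma 1.** Part (a) is immediate from the definition. Let $h(U)=\mathbb E\max(0,\max_{a\in U}X_a)$. By independence,
$$1-R(S)=q(S)\,h(A\setminus S).\tag{2}$$
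Since $h\le1$, the first bound in (b) follows. Since $h$ is submodular,
$$h(A\setminus S)\le1-\sum_{a\in S}\big(1-h(A\setminus\{a\})\big)\le\prod_{a\in S}h(A\setminus\{a\}).$$
Multiplying by $q(S)$ gives the second bound.

For (c), we have $q(\sigma(S))\le q(S)$. Every prefix $[r]$ contains at least as many arms of $\sigma(S)$ as of $S$. So for each $i$, the $i$-th best arm outside $\sigma(S)$ is no better than the $i$-th best arm outside $S$. Hence $h(A\setminus\sigma(S))\le h(A\setminus S)$, and (2) applies. ∎

**Proof of Theorem 2.** If all arms are explored, then $y=E$, so $E\in\mathcal C$ by (C1). The normalized vector $E/\|E\|_1$ is uniform on the simplex. Hence $Q^\star\le\Pr(E\in\mathcal C)=V$.

Let $d=2$; for $d=1$, duplicate the type. Put $Z=\sum_a(E_a-y_a)u(a)$. We give a rule that almost surely explores everything when $Z\ge0$ initially.

Let $P$ be the convex hull of the vectors $u(a)$ of the unexplored arms. While $0\in P$, use any portfolio for which both constraints are tight. This leaves $Z$ unchanged.

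Suppose that arms remain and $0\notin P$. We claim that on $P$, one constraint implies the other. If not, $P$ contains points $\alpha,\beta$ with $\alpha_1\ge0>\alpha_2$ and $\beta_2\ge0>\beta_1$. The vector of the best remaining arm dominates both, and that of the worst is dominated by both. So $P$ meets all four closed quadrants. No linear functional is then strictly positive on $P$, which contradicts $0\notin P$.

Say that constraint 1 implies constraint 2. Use portfolios that are tight for type 1 as long as they exist, which preserves $Z_1$. Afterwards, all remaining values $u_1(a)$ have the same strict sign. Since $Z_1\ge0$, that sign is positive, and these arms can be pulled one at a time.

For $d=3$, take $u(1)=(6,7,9)$, $u(2)=(-1,-1,-1)$ and $u(3)=(-1,-2,-3)$. Lemma 9 in Appendix C realizes these vectors under Assumption 1. In the coordinates $(x_2/x_1,\,x_3/x_1)$, the cone $\mathcal C$ is the pentagon with vertices $(0,0),(6,0),(5,1),(3,2),(0,3)$.

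Every portfolio after the first lies on an axis. So when a deterministic policy explores all arms, $E$ lies in the convex hull of $(0,0)$, $(6,0)$, $(0,3)$ and its first portfolio. This hull misses an open part of the pentagon. As a deterministic policy attains $Q^\star$, we get $Q^\star<V$. ∎

## B Proof of Theorem 4

We construct a policy of value at least $(1-60\varepsilon)W^\star$ for $\varepsilon<1/60$. The theorem then follows from Observation 1 by rescaling $\varepsilon$.

### B.1 Preliminaries

If $u(1)\not\ge0$, there is no feasible portfolio and $W^\star=0$. Otherwise arm $1$ can be pulled alone, so $w_1\le W^\star$. If $q_1\le\varepsilon$, this already earns $1-\varepsilon$ by Lemma 1(b). We therefore assume that $q_a>\varepsilon$ for all $a$.

Let $\Omega$ be twice the value of (1) restricted to arms whose indices are powers of two. Rounding the indices of a solution of (1) down to powers of two and halving it preserves $\mathcal C$ and the prefix constraints. It also keeps at least half of the objective. So $\Omega\ge\mathsf{LP}$, and Theorem 3 gives
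$$w_a\le W^\star\le\Omega\le6W^\star\qquad\text{for all }a.$$

We use the following constants, which depend only on $\varepsilon$:
$$D=\lceil1/\varepsilon\rceil,\qquad B=\varepsilon^{-2},\qquad C=\frac{B+1}{\varepsilon},\qquad\gamma=\frac{\varepsilon}{2DC},$$
$$B'=\frac{2B+3}{\gamma},\qquad\xi=\frac{\varepsilon^2}{8D},\qquad\theta=\frac{\xi}{B'},\qquad\eta=\frac{\theta}{12}.$$
Choose an integer $\ell$ so large that, with $\kappa=B/\ell$,
$$\sqrt{\kappa B'}\le\xi\qquad\text{and}\qquad(1-\theta)^\ell+\sum_{m>\ell}e^{-\eta^2m/4}\le\gamma.\tag{3}$$
Finally, set $L=2\ell$, $\delta=\theta/L$ and $N=\lceil L/(\gamma(1-e^{-\delta}))\rceil$.

### B.2 A Sketch of the Reward

Let $\mathcal Z$ be the cone of vectors $(s_0,\dots,s_{D-1},\beta_1,\dots,\beta_D)\in\mathbb R_+^{2D}$ with $s_i\le s_0$ for all $i$. It is closed under the coordinatewise minimum $\wedge$.

**Lemma 3.** *There are vectors $v_1\ge\dots\ge v_K$ in $\mathcal Z$, with every coordinate of $v_a$ at most $w_a/\varepsilon$, and a nondecreasing function $\Psi$ on $\mathcal Z$, which is $1$-Lipschitz in $\|\cdot\|_1$ and has $\Psi(0)=0$, such that*
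$$(1-\varepsilon)R(S)\le\Psi(v(S))\le R(S)\qquad\text{for all }S.$$

*Proof.* For $t\ge0$, let $\lambda_a(t)=-\ln\Pr(X_a\le t)$ and $\lambda_S=\sum_{a\in S}\lambda_a$. The value $\lambda_a(t)$ is nonincreasing in both $a$ and $t$. Put $\chi(s)=\int_0^1e^{rs}dr$, so that $s\chi(s)=e^s-1$ and $\chi'(s)\le\chi(s)\le e^s$. Since $h(U)=\int_0^\infty(1-e^{-\lambda_U})\,dt$,
$$1-h(A\setminus S)=\int_0^\infty e^{-\lambda_A}\lambda_S\,\chi(\lambda_S)\,dt.\tag{4}$$

The measure $e^{-\lambda_A}\lambda_A\,dt$ has total mass at most $h(A)=1$. Choose $0=t_0\le\dots\le t_D=\infty$ so that each interval $[t_{i-1},t_i]$ has mass at most $1/D$. Let $v_a$ have coordinates
$$s_i=\lambda_a(t_i),\qquad\beta_i=\int_{t_{i-1}}^{t_i}e^{-\lambda_A}\lambda_a\,dt.$$
By Lemma 1(b), $\lambda_a(0)\le(1-q_a)/q_a\le w_a/\varepsilon$. By (2) and (4), $\beta_i\le1-h(A\setminus\{a\})\le w_a$.

With the convention $s_D=0$, define
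$$\Psi(s,\beta)=1-e^{-s_0}\Big(1-\sum_{i=1}^D\beta_i\chi(s_i)\Big)^+.$$
Where the bracket is positive, all partial derivatives lie in $[0,1]$, because $\chi(s_i)\le e^{s_0}$ and $\beta_i\chi'(s_i)\le\beta_i\chi(s_i)\le1$. Elsewhere $\Psi=1$. This proves monotonicity and the Lipschitz bound.

Now let $(s,\beta)=v(S)$. On the $i$-th interval we have $s_i\le\lambda_S\le s_{i-1}$. So $\sum_i\beta_i\chi(s_i)$ underestimates (4), and does so by at most
$$\frac1D\sum_{i=1}^D\big(\chi(s_{i-1})-\chi(s_i)\big)\le\frac{e^{s_0}-1}{D}.$$
As $e^{-s_0}=q(S)$, Equation (2) gives $0\le R(S)-\Psi(v(S))\le(1-q(S))/D\le\varepsilon R(S)$. ∎

Define $\bar\Psi(z)=\Psi(z\wedge C\Omega\mathbf 1)$. It is also nondecreasing and $1$-Lipschitz, and it takes values in $[0,2DC\Omega]$. Hence an event of probability at most $\gamma$ contributes at most $\varepsilon\Omega$ to any expectation of $\bar\Psi$.

### B.3 Saturation and Valuable Heads

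**Lemma 4.** *Suppose that $\pi^\star$ has explored $S_0$, and that $S'$ satisfies $R(S')\ge R(S_0)$ and $w(S')\ge B\Omega$. Then the conditional expected final reward of $\pi^\star$ is at most $(1+2\varepsilon)R(S')$.*

*Proof.* The continuation of $\pi^\star$ is also a feasible policy from the empty state. By subadditivity, the conditional reward is at most $R(S')+\min\{\Omega,1-R(S')\}$.

Lemma 1(b) gives $R(S')\ge1-e^{-B\Omega}\ge B\Omega/(1+B\Omega)$. If $\Omega\ge\varepsilon$, then $(1-R(S'))/R(S')\le1/(B\Omega)\le\varepsilon$. Otherwise, $\Omega/R(S')\le1/B+\Omega\le2\varepsilon$. ∎

**Lemma 5.** *If $K>L$ and $w_L\ge\kappa\Omega$, then some policy that uses only $[L]$ earns at least $W^\star/(1+2\varepsilon)$.*

*Proof.* Simulate the first $\ell$ steps of $\pi^\star$. Turn each arm $a$ it draws into the request $\min\{a,L\}$, and park.

Only the request $L$ can repeat, and there are at most $\ell$ requests. So no interval $(\ell,r]$ receives more than $r-\ell$ of them. By Lemma 2, arms in $[\ell]$ serve only their own requests. At every step, the best arm unexplored by $\pi^\star$ lies in $[\ell]$, so it is unexplored in our run too. Parking is thus always possible.

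Let $S_0$ be the simulated set and $S'$ ours. Lemma 1(c) gives $R(S')\ge R(S_0)$. Either $\pi^\star$ has stopped, or $w(S')\ge\ell w_L\ge B\Omega$ and Lemma 4 applies. ∎

In this case, and when $K\le L$, we use backward induction over the subsets of the head, with one linear program per state. From now on, $K>L$ and $w_a<\kappa\Omega$ for every tail arm $a>L$.

### B.4 Plans

The *grid* consists of:

- the head $[L]$;
- the arms obtained from $L+1$ by iterating $r\mapsto\lceil(1+\eta)r\rceil$, including $L+1$ itself;
- for each $j=1,\dots,\lceil\log_2K\rceil$, the best arm with $w_a\le2^{-j}\Omega$, if there is one.

It has $O_\varepsilon(\log K)$ arms. Let $g(a)$ be the largest grid index that is at most $a$. By construction,
$$a\le(1+\eta)g(a)\qquad\text{and}\qquad w_{g(a)}\le2w_a+\Omega/K.\tag{5}$$

**Definition 2 (Plan).** A *plan* consists of offsets $\phi_a\in[0,\delta]$ for $a\le L$ and a binary tree of depth at most $N$. Each internal node *tests* a head arm. With probability $1-e^{-\delta}$ the test *retires* the arm and leads to one child, and otherwise it leads to the other child. A retired arm is not tested again.

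Every node $\nu$ carries a vector $x^\nu\in\mathcal C$ supported on the grid. Let $y^\nu$ be the sum of these vectors from the root to $\nu$, inclusive. We require:

- **(P1)** If a head arm $a$ was retired above $\nu$, then $x^\nu_a=0$. Otherwise, if it was tested $j$ times above $\nu$, then $y_a^\nu\le\phi_a+j\delta$, with equality if $\nu$ tests $a$.
- **(P2)** $y^\nu((L,r])\le r-L+3\eta r$ for every leaf $\nu$ and every $r>L$.
- **(P3)** $\mathbb E\langle w,y^\nu\rangle\le B'\Omega$, where $\nu$ is the random leaf.

The *value* of the plan is $\mathbb E\bar\Psi(z^\nu)$, where
$$z^\nu=\sum_{a\text{ retired above }\nu}v_a+\sum_{a>L}y_a^\nu v_a.$$

**Lemma 6.** *Some plan has value at least $W^\star-7\varepsilon\Omega$.*

*Proof.* **Step 1.** Run $\pi^\star$ with exponential clocks, and stop it as soon as $w(S)\ge B\Omega$. Then $w(S)\le(B+1)\Omega$, so $v(S)\le C\Omega\mathbf 1$. Lemmas 3 and 4 give
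$$\mathbb E\bar\Psi(v(S))\ge\frac{1-\varepsilon}{1+2\varepsilon}W^\star\ge W^\star-3\varepsilon\Omega.$$

**Step 2.** By (C2), each coordinate of $\sum_{a>L}(\mathbf 1\{a\in S\}-y_a)v_a$ has mean zero and variance at most
$$\sum_{a>L}\Pr(a\in S)\,\frac{w_a^2}{\varepsilon^2}\le\frac{\kappa(B+1)\Omega^2}{\varepsilon^2}\le\Big(\frac{\varepsilon\Omega}{2D}\Big)^2.$$
So replacing the indicators of the tail arms by their exposures loses at most $\varepsilon\Omega$.

Next, move the exposure of each tail arm $a$ to $g(a)$, which is also a tail arm. Increments stay in $\mathcal C$, and the sketch does not decrease. By (5) and (C2), the resulting exposure $\tilde y$ satisfies $\mathbb E\langle w,\tilde y\rangle\le(2B+3)\Omega$.

**Step 3.** For each head arm, write $E_a=\phi_a+\delta G_a$ with $\phi_a\in[0,\delta)$ and $G_a$ an integer. The variable $G_a$ is geometric and independent of $\phi_a$. Condition on all offsets and all tail clocks.

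The run is now deterministic, except when the exposure of a head arm $a$ reaches a point $\phi_a+j\delta$. At that moment the arm is drawn with probability $1-e^{-\delta}$. For almost every conditioning, such a moment coincides neither with another one nor with a tail draw, since simultaneous draws have probability zero.

Take these moments as tests, and the increments of $\tilde y$ between them as the node vectors. This gives a tree satisfying (P1), which we cut at depth $N$. Three events remain to be excluded.

- *The run is cut.* The expected number of tests is at most $L/(1-e^{-\delta})$, so this has probability at most $\gamma$.
- *The conditioning violates (P3).* By Markov's inequality, this has probability at most $(2B+3)/B'=\gamma$.
- *The conditioning violates (P2).* By (C1) and (5), (P2) holds whenever $\sum_{L<a\le m}(E_a-1)\le\eta m$ for all $m>L$. We have $\mathbb Ee^{s(E_a-1)}\le e^{s^2}$ for $0\le s\le1/2$. Taking $s=\eta/2$, the failure probability is at most $\sum_{m>L}e^{-\eta^2m/4}\le\gamma$.

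Together these events cost at most $3\varepsilon\Omega$. Some conditioning that satisfies (P2) and (P3) therefore gives the required plan. ∎

**Lemma 7.** *A plan of value at least $W^\star-8\varepsilon\Omega$ can be found by solving $O_\varepsilon(1)$ linear programs.*

*Proof.* Enumerate the trees with their test labels. For each leaf, also enumerate a target $\zeta^\nu\in\mathcal Z\cap[0,C\Omega]^{2D}$ whose coordinates are multiples of $\varepsilon\Omega/(2D)$. The number of choices depends only on $\varepsilon$.

For each choice, the conditions of Definition 2 and the inequalities $z^\nu\ge\zeta^\nu$ are linear in the node vectors and offsets. It suffices to impose (P2) at grid points. Return a feasible choice that maximizes $\mathbb E\Psi(\zeta^\nu)$.

For the plan of Lemma 6, capping each $z^\nu$ and rounding it down gives a feasible choice and loses at most $\varepsilon\Omega$. ∎

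### B.5 Executing a Plan

Give every grid arm an independent unit-rate Poisson process on the real line. Mark each point *kept* independently with probability $1-\theta$. A head arm $a$ is *pending* if it is not retired and its process has a point between $\phi_a-\delta$ and its current exposure.

> **Policy 2 (PLAN-AND-PARK).** Start at the root with zero exposures.
> 1. At node $\nu$, increase the exposures at constant speed by a total of $x^\nu$. Each point that the exposure of $a$ crosses is a request for $a$.
> 2. *Execute* a request if it is kept and no head arm is pending just before it. To execute it, park $x^\nu$ with this request, or stop if parking $x^\nu$ is impossible. Ignore all other requests.
> 3. If $\nu$ is a leaf, stop. If $\nu$ is the $(j+1)$-st test of $a$, retire $a$ exactly when its process has a point in $(\phi_a+(j-1)\delta,\ \phi_a+j\delta]$. Move to the corresponding child and repeat.

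Given the past, the time of a request and its mark, the requested arm has law proportional to $x^\nu$. The policy can therefore decide whether to execute before the arm is drawn, and it draws ignored requests privately. Every portfolio it submits is feasible.

The tested windows of an arm are disjoint and have length $\delta$, so the walk reaches each leaf with the probability that the plan assigns to it. For the analysis, we continue the walk and the labeling of requests as executed even if the policy has stopped.

**Lemma 8.** *Policy 2 earns at least the value of the plan minus $2\varepsilon\Omega$.*

*Proof.* **Step 1: parking is possible with probability at least $1-\gamma$.** After its first request, a head arm is pending or retired. So it is executed at most once, and only if the first positive point of its process is kept.

Condition on the locations of all head points, which determine the leaf. For $r>L$, the number of executed requests in $(\ell,r]$ is at most the sum of a $\mathrm{Binomial}(\ell,1-\theta)$ variable and an independent Poisson variable. By (P2) and $r\le2(r-\ell)$, this sum has mean at most
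$$(1-\theta)(r-\ell)+3\eta r\le(1-\theta/2)(r-\ell).$$
By the Chernoff bound, it exceeds $r-\ell$ with probability at most $e^{-\theta^2(r-\ell)/8}$. For $r\le L$, the count cannot exceed $r-\ell$. By (3), with probability at least $1-\gamma$ both of the following hold:

- no interval $(\ell,r]$ receives more than $r-\ell$ executed requests;
- some arm $b\le\ell$ receives no executed request.

On this event, Lemma 2 shows that arms in $[\ell]$ serve only their own requests. Consider an executed request at node $\nu$, and let $a$ be the best arm in the support of $x^\nu$. If $a>\ell$, then $b$ is unexplored and better than $a$. If $a\le\ell$, then $a$ is neither retired nor pending, so it has not been requested before and is unexplored. In both cases parking is possible.

Let $\hat z$ be the sum of $v_a$ over all executed requests. Serving arms are at least as good as their requests. So on the event above, $R(S)\ge\Psi(v(S))\ge\bar\Psi(\hat z)$. Hence
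$$\mathbb ER(S)\ge\mathbb E\bar\Psi(\hat z)-\varepsilon\Omega.$$

**Step 2: the executed requests track the plan.** Let $\nu$ be the final leaf, and fix a coordinate $i$. The shortfall $z_i^\nu-\hat z_i$ has three sources.

- *Head arms retired without a request.* This requires a point in $(\phi_a-\delta,0]$. The expected contribution is at most $L\delta\,\Omega/\varepsilon\le\xi\Omega/\varepsilon$.
- *Fluctuations in the tail.* Given $\nu$, the numbers of tail requests are independent Poisson variables with means $y^\nu_a$. By (P3), their contribution has second moment at most $\kappa B'\Omega^2/\varepsilon^2$. Its expected absolute value is thus at most $\xi\Omega/\varepsilon$.
- *Ignored requests.* Reaching a node depends only on the tested windows. Given that the walk is at that node, an arm can be pending only because of a point in its untested window, by (P1). So at any instant, some arm is pending with probability at most $L\delta=\theta$. The request rates within the node are fixed, so the expected number of ignored requests for $a$ is at most $2\theta\,\mathbb Ey_a^\nu$. By (P3), their expected contribution is at most $2\theta B'\Omega/\varepsilon=2\xi\Omega/\varepsilon$.

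Thus $\mathbb E(z_i^\nu-\hat z_i)^+\le4\xi\Omega/\varepsilon=\varepsilon\Omega/(2D)$. Finally,
$$\bar\Psi(\hat z)\ge\bar\Psi(\hat z\wedge z^\nu)\ge\bar\Psi(z^\nu)-\|(z^\nu-\hat z)^+\|_1,$$
and summing over the $2D$ coordinates completes the proof. ∎

Lemmas 7 and 8 give a policy of value at least $W^\star-10\varepsilon\Omega\ge(1-60\varepsilon)W^\star$.

**Runtime.** After sorting all atoms, one sweep computes the step function $\lambda_A$, the prefix integrals of $e^{-\lambda_A}$ and the points $t_i$. By (2) and (4), each $w_a$ and $v_a$, and each $R(S)$ with $S\subseteq[L]$, then takes $\tilde O_\varepsilon(H)$ operations. The vectors $u(a)$ are needed only on the grid and at powers of two. The linear programs have the stated sizes. Running Policy 2 is near-linear as well: it generates $O_\varepsilon(K)$ requests in expectation, each handled by $O_\varepsilon(\log K)$ predecessor searches. This proves Theorem 4. ∎

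## C Proofs of Statements from Section 5

**Lemma 9.** *Let $X_a$ equal $r_a>0$ with probability $\rho\in(0,1)$, and $-a$ otherwise.*

*(a) If all $r_a=1$, then Assumption 1 holds, and any vectors $u(1)\ge\dots\ge u(K)$ arise from suitable types.*

*(b) If $r_1<\dots<r_K$, then arbitrary vectors $u(a)$ arise from suitable types.*

*Proof.* Take $J>2\max_{k,a}|u_k(a)|$. Let $J_a=J$ in case (a), and $J_a=Ja$ in case (b). Set
$$f_k(r_a)=J_a/\rho,\qquad f_k(0)=0,\qquad f_k(-a)=\frac{u_k(a)-J_a}{1-\rho}.$$
These values are monotone, have the right signs, and give $\mathbb Ef_k(X_a)=u_k(a)$. Interpolate linearly, and extend by constants. ∎

**Proof of Theorem 5.** We reduce from vertex cover. Let $G$ be a graph on $[n]$ whose minimum vertex cover has size $\tau\ge1$. Put $\Gamma=10n^3$ and $\Delta=10n^4\Gamma^2$.

There is a type $0$ and a type for each edge $e$. For $a\le n$, let
$$c_0(a)=1,\qquad c_e(a)=\Gamma\cdot\mathbf 1\{a\in e\},\qquad u_k(a)=(n-a)\Gamma+c_k(a).$$
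Add an arm $n+1$ with $u_k(n+1)=-\Delta$ for all $k$. These vectors are nonincreasing in $a$, so we may apply Lemma 9(a) with $\rho=1/(n+1)$. Each of the first $n$ arms can be pulled alone. Hence
$$W^\star=1-(1-\rho)^n+\rho(1-\rho)^nP^\star,$$
where $P^\star$ is the highest probability of exploring arm $n+1$.

Until that arm is drawn, step $t$ gives it some probability $z_t$, and otherwise draws from a distribution $p_t$ over the unexplored vertices. This is feasible exactly when $z_t\le m_t/(\Delta+m_t)$, where
$$m_t=\min_k\langle p_t,u_k\rangle=\Gamma\sum_ap_t(a)(n-a)+\varphi(p_t),\qquad\varphi(p)=\min_k\langle p,c_k\rangle\in[0,1].$$
The success probability is $\mathbb E[1-\prod_{t\le n}(1-z_t)]$, where the expectation is over the vertex order generated by the $p_t$.

Since $\sum_tm_t\le n^2\Gamma$, the maximal values of $z_t$ satisfy
$$\sum_tm_t-0.1\le\Delta\Big(1-\prod_t(1-z_t)\Big)\le\sum_tm_t.$$
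Every vertex is drawn exactly once, so $\mathbb E\sum_tm_t=\Gamma\binom n2+\mathbb E\sum_t\varphi(p_t)$.

Now $\varphi(p_t)>0$ only if the unexplored vertices form a cover. So $\sum_t\varphi(p_t)\le n-\tau+1$.

Conversely, fix a minimum cover. For $n-\tau$ steps, put mass $1/\Gamma$ on each of its vertices and the rest on an unexplored vertex outside it. Then use the uniform distribution on the cover. All $n-\tau+1$ of these steps have $\varphi=1$ unless a cover vertex is drawn early, which has probability at most $n^2/\Gamma$. Therefore
$$n-\tau+0.8\le\Delta P^\star-\Gamma\binom n2\le n-\tau+1.$$

As $(1-\rho)^n\ge1/e$, knowing $W^\star$ to within $1/(10(n+1)\Delta)$ determines $\tau$. All numbers in the instance have polynomially bounded numerators and denominators, and both claims follow. ∎

**Proof of Theorem 6.** **Part (a).** Replace the prefix constraints in (1) by $x_a\le1$ for all $a$, and let $x$ be optimal. As in Theorem 3, $\langle w,x\rangle$ bounds both $W^\star$ and the optimum of some blend.

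Decompose $x=\sum_jx^j$ along at most $K$ extreme rays of $\mathcal C$, which takes polynomial time. An extreme ray satisfies $K-1$ independent tight constraints, at most $d$ of which come from types. So each $x^j$ has at most $d+1$ nonzero coordinates.

Let ray $j$ issue requests for arm $a$ at Poisson rate $x^j_a$. Execute a request if no arm in the support of its ray was requested earlier. The corresponding action is $x^j$ normalized, which is feasible. Only the first request for each arm matters, so at most $K$ events need to be simulated.

Label requests lucky as in Theorem 3. A lucky request of ray $j$ at time $t$ is executed, and is the first lucky request, provided that no earlier request was lucky or lay in the support of $x^j$. Such requests have total rate at most $d+2$. By Lemma 1(b), the reward is at least
$$\int_0^\infty\sum_j\langle w,x^j\rangle\, e^{-(d+2)t}\,dt=\frac{\langle w,x\rangle}{d+2}.$$

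**Part (b).** Let $G$ have $n\ge2$ vertices and independence number $\alpha$. Each vertex $i$ has a type, a *sponsor* arm $s_i=i$ and a *bet* arm $b_i=n+i$. Set
$$u_i(s_i)=1,\qquad u_i(b_i)=-1,\qquad u_i(b_j)=-n^{-2}\ \text{ for each neighbor }j\text{ of }i,$$
and let all other entries be $0$. Apply Lemma 9(b) with $\rho=n^{-2}$, using $r_a=a/n^2$ for sponsors and $r_a=a/n$ for bets.

In these units, a bet has $\rho\le w_a\le2\rho$, and a sponsor has $w_a\le\rho(1/n+2n\rho)=3\rho/n$. If $Y$ bets are explored, then
$$\rho Y/2\le1-(1-\rho)^Y\le R(S)\le\rho(2Y+3).$$

A feasible portfolio has $p(b_i)\le p(s_i)$. Moreover, $p(b_i)>0$ requires the sponsors of all neighbors of $i$ to be unexplored. Let $I$ be the set of vertices whose sponsor is drawn while all neighboring sponsors are unexplored. Summing over the steps gives $\Pr(b_i\in S)\le\Pr(i\in I)$. As $I$ is an independent set, $\mathbb EY\le\alpha$.

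Conversely, go through a maximum independent set. For its vertex $i$, use the portfolio with relative weights $1$ on $b_i$, $1$ on $s_i$, and $n^{-2}$ on each neighboring sponsor. Stop if a neighboring sponsor is drawn, which has total probability at most $1/2$. Each step draws its bet with probability at least $1/3$, so $\mathbb EY\ge\alpha/6$. Hence
$$\rho\alpha/12\le W^\star\le5\rho\alpha.$$
Approximating $\alpha$ within $n^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$ [18], and here $d=n$.

**Part (c).** Let $G$ be complete, so that $W^\star\le5\rho$. The vector with $1$ on sponsors and $1/2$ on bets lies in $\mathcal C$. Both its weight and $\mathbb EM$ are at least $n\rho/2$. By the policy of part (a) with a single type, every blend has optimum at least $n\rho/6$. The price of disagreement is thus at least $d/30$. ∎
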